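# Normalization Horizons: A Sharp Separation Between Per-Graph and Batch Normalization in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are observed to train faster when each graph is normalized by its own statistics. We determine how much the choice of normalization matters for deep ReLU GNNs on random graphs with $n$ nodes, growing degree $\Delta$ and weak latent structure. Each normalization has a *horizon*, the number of rounds of message passing that it can use without finely tuned weights. The horizon is zero for LayerNorm and infinite for InstanceNorm. For BatchNorm it is $\lfloor\log n/\log\Delta\rfloor$, outside a logarithmic boundary window. Earlier BatchNorm layers agree with InstanceNorm, and later ones send the same message to every node of a graph. This holds even when the graphs are identically distributed and the batch is the whole dataset. GraphNorm keeps the infinite horizon if its learnable shift varies on the scale $\Delta^{-1/2}$, and has horizon zero on any larger scale. Noisy gradient descent attains the error of belief propagation run up to the horizon, in a number of steps independent of $n$ and $\Delta$, and no number of steps does better. We deduce that there are node and graph classification tasks that per-graph normalization learns in constantly many steps, while BatchNorm and LayerNorm stay near chance.

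## 1 Introduction

Cai et al. (2021) compared normalization methods for GNNs and found that per-graph normalization trains fastest. They proposed that subtracting the mean of each graph preconditions the aggregation matrix, and that noisy batch statistics weaken this effect for BatchNorm. They also introduced GraphNorm, which subtracts a learnable fraction $\alpha$ of the mean. Their convergence theorem concerns a one-layer linear model without the scaling step, and does not cover BatchNorm or LayerNorm. They left open the analysis of deep networks and of the learnable shift. We ask: *what can a deep nonlinear GNN be trained to do under one normalization and not under another?*

We answer this for nearly regular random graphs, where the aggregation matrix is badly conditioned. The answer is one number $\kappa$ for each normalization.

| Normalization | Horizon $\kappa$ |
|---|---|
| None, or LayerNorm | $0$ |
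| GraphNorm with $1-\alpha$ on a scale $\gg\Delta^{-1/2}$ | $0$ |
| BatchNorm over at least two graphs | $\lfloor\log n/\log\Delta\rfloor$ |
| InstanceNorm, or GraphNorm with $1-\alpha=O(\Delta^{-1/2})$ | $\infty$ |

**Table 1.** Horizons. Theorem 4.1 gives the precise conditions.

First, we prove a sharp transition for BatchNorm (Theorem 3.1). The feature means of independent graphs differ by about $n^{-1/2}$. Each BatchNorm layer multiplies this difference by $\sqrt\Delta$, until it dominates all variation within a graph. The effect does not require any sampling noise in the batch statistics.

Second, we prove that the horizon determines the outcome of training, with matching upper and lower bounds on the test error (Theorem 4.1). The resulting gap can be as large as that between almost perfect prediction and chance (Corollary 4.1 and Theorem 4.2).

### 1.1 Related Work

The closest result on normalization is that of Scholkemper et al. (2025), who prove that BatchNorm prevents oversmoothing in linearized GNNs. Their statistics are computed within one graph. We show that adding a second graph to the batch can reverse the conclusion. Eliasof et al. (2024) and Ma et al. (2023) study losses of expressive power caused by normalization. Our lower bounds concern conditioning instead.

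Lipschitz GNNs with averaging aggregation are known to miss weak structure in large random graphs (Keriven et al., 2021; Adam-Day et al., 2024). The entry "None" in Table 1 is thus essentially known. Those arguments do not apply when a layer divides by a vanishing standard deviation.

The idea that centering deflates the top eigenvector appears in Chen et al. (2019). Linear convolutions with this eigenvector removed are analyzed by R. Wang et al. (2024) and Chen et al. (2026), and with the replica method by Duranthon and Zdeborová (2025). These works treat a single graph. We know of no earlier depth threshold for BatchNorm across graphs, or separation in trained error between it and InstanceNorm.

We use the universality theorem for approximate message passing (AMP) of T. Wang et al. (2022). The optimality of Bayes AMP among first-order methods is due to Celentano et al. (2020) and Montanari and Wu (2022). We reuse their sufficient-statistic argument, in an operator notation close to that of Yang (2020). Our upper bound follows the conjugate-kernel strategy of Daniely (2017).

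## 2 Preliminaries

For a vector or matrix $H$ with $n$ columns, $\|H\|^2$ is the mean of its squared entries and $\bar H$ is its average column. For a batch, $\|H\|_b^2=b^{-1}\sum_g\|H_g\|^2$. We write $|\cdot|$ for the Euclidean norm, $\Pi=\mathbf 1\mathbf 1^\top/n$ and $N=I-\Pi$. Unless stated otherwise, $n\to\infty$ with depth and width fixed.

**Graphs.** Nodes carry i.i.d. copies of a triple $(U,X,Y)$: a bounded latent vector $U$, a sub-Gaussian feature vector $X$, and a label $Y\in[-1,1]$. We assume that $X$ is not a function of $U$. Given the triples, edges are independent, with

$$\Pr(A_{ij}=1)=p+\sqrt{p(1-p)/n}\;U_i^\top\Lambda U_j\qquad(i<j).\tag{1}$$

Here $\Lambda$ is a fixed symmetric matrix, $p\le1/2$ and $np/\log n\to\infty$. This includes contextual stochastic block models at constant signal-to-noise ratio. Put $\Delta=np/(1-p)$, which is of the order of the degree, and $\delta=\Delta^{-1/2}$. A batch consists of $b$ independent graphs, where $2\le b\le n^{O(1)}$.

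**Graph Neural Networks.** The aggregation matrix $Q$ is either $(A+(1+\xi)I)/(np)$ with $\xi$ fixed (GIN), or $\hat D^{-1/2}(A+I)\hat D^{-1/2}$ with $\hat D$ the degree matrix of $A+I$ (GCN). The factor $1/(np)$ matters only when there is no normalization. The network has depth $L$, width $d\ge2$ and residual connections:

$$Z^{(0)}=W^{(0)}X,\qquad H^{(k)}=F^{(k)}(Z^{(k)}),\qquad Z^{(k)}=H^{(k-1)}+M^{(k)},$$

$$M^{(k)}=\mathrm{Norm}\big(d^{-1/2}W^{(k)}H^{(k-1)}Q\big).\tag{2}$$

We call $M^{(k)}$ the *message*. The nodewise map is

$$F(z)=z+d^{-1/2}V\,\mathrm{ReLU}(d^{-1/2}Bz+u)+v,$$

with separate $d\times d$ matrices $B,V$ and biases $u,v$ in each layer. The prediction is $\hat Y=d^{-1/2}a^\top H^{(L)}$, and the error on a batch is $\mathrm{Err}=\|\hat Y-Y\|_b^2$.

**Normalization.** Norm standardizes its input, then multiplies channel $j$ by $\gamma_j$ and adds $\beta_j$. We set $0/0=0$. The standardizations are as follows.

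- *None* leaves the input unchanged.
- *LayerNorm* standardizes each node over the channels.
- *BatchNorm* standardizes each channel over all nodes of all graphs in the batch being evaluated.
- *GraphNorm$(s)$* maps row $j$ of each graph, $y$, to $(y-\alpha_j\bar y)/\|y-\alpha_j\bar y\|$. Here $\alpha_j=1-s\rho_j$, the parameter $\rho_j$ is learned, and $s=s_n\in[0,1]$ is a fixed scale.

InstanceNorm is the case $s=0$. The parametrization of Cai et al. corresponds to $s=1$.

**Training.** Write $w=(\theta,a)$, where $\theta$ collects the hidden parameters. Initially $W,B,V,u$ have independent standard Gaussian entries, $\gamma=1$, and $v,\beta,\rho,a$ vanish. On a training batch we run

$$w_{t+1}=(1-\tau)w_t-\mathrm{clip}\big(\eta\nabla\mathrm{Err}(w_t)\big)+\tau\zeta_t .\tag{3}$$

The $\zeta_t$ are independent standard Gaussian vectors, and clip projects the $\theta$-part and the $a$-part onto their unit balls. Any convention may be used at points of nondifferentiability. The constant $\tau\in(0,1)$ sets the weight decay and the noise. It may be arbitrarily small but does not depend on $n$. Test error is measured on a fresh batch.

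**Definition 2.1.** A sequence of random weights is *diffuse* if it is tight and its conditional Lebesgue density, given the batch being evaluated, is bounded uniformly in $n$.

The iterates $w_{t_n}$ are diffuse for every sequence $t_n\ge1$. Indeed, weight decay and clipping bound $\mathbb E|w_t|$ uniformly in $t$ and $n$, and the last noise term bounds the density. The bounded output of any other optimizer becomes diffuse after a Gaussian perturbation of arbitrarily small fixed variance.

**Benchmark.** Let $\zeta$ be an independent standard Gaussian vector, set $\Gamma_{-1}=0$, and define

$$O_k=\Gamma_{k-1}\Lambda U+\Gamma_{k-1}^{1/2}\zeta,\qquad \Gamma_k=\mathbb E\big[\mathbb E[U\mid X,O_k]^{\otimes2}\big],$$

$$R_k=\mathbb E\big(Y-\mathbb E[Y\mid X,O_k]\big)^2.\tag{4}$$

Then $R_k$ is the error of $k$ rounds of Bayes AMP, the large-degree form of belief propagation. In particular, $R_0$ is the best error achievable without the edges.

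## 3 Understanding Normalization Through Its Horizon

The matrix $Q$ equals $\Pi+O(\delta)$ in operator norm, and the edges enter only through the second term. The per-graph shift removes $\Pi$, and scaling then removes the factor $\delta$. InstanceNorm therefore aggregates with

$$P=QN/\delta,$$

which has a nondegenerate limit. We now examine when the other normalizations do the same.

### 3.1 Differences Between Graphs Give BatchNorm a Finite Horizon

**Theorem 3.1 (Sharp Transition for BatchNorm).** *Let the weights be diffuse and fix $k\ge1$.*

*(i) If $\Delta^k=o(n/\log^4n)$, then the BatchNorm and InstanceNorm networks with these weights satisfy $\|H^{(k)}_{\rm BN}-H^{(k)}_{\rm IN}\|_b\to0$ in probability.*

*(ii) Under BatchNorm,*

$$\|M^{(k)}N\|_b=O_P\Big(\Delta^{-1/2}+\sqrt{n/\Delta^k}\Big).$$

*In particular, the message is asymptotically constant on each graph once $\Delta^k/n\to\infty$.*

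Appendices A.3 and A.4 contain the proof. The aggregation matrix of a batch has $b$ eigenvalues near 1, and a batch-level shift removes only one of them. Scaling amplifies the other $b-1$ directions by $1/\delta$ per layer. The main work is to show that the nonlinear layers neither cancel this growth nor speed it up.

Beyond the horizon, a channel effectively takes $b$ values across the $bn$ nodes. This is consistent with the noisy statistics measured by Cai et al. However, the theorem also applies when the batch is an entire dataset of polynomial size, so removing that noise does not help.

The proof of (ii) is unchanged if the summand $H^{(k-1)}$ is deleted from $Z^{(k)}$. In that architecture the node representations themselves become constant on each graph.

### 3.2 The Shift Must Be Exact up to $\Delta^{-1/2}$

Define the *edge-free network* by replacing $Q$ with $\Pi$ in (2).

**Proposition 3.1 (Normalizations That Ignore the Edges).** *Use no normalization, LayerNorm, or GraphNorm$(s)$ with $s/\delta\to\infty$. For diffuse weights, each $H^{(k)}$ is within $o_P(1)$ of its edge-free counterpart on any given graph of the batch.*

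Appendix A.5 contains the proof. To see where the scale comes from, let $x$ be row $j$ of $d^{-1/2}WH$ and let $y=xQ$. Then

$$(y-\alpha_j\bar y)/\delta=xP+(s/\delta)\,\rho_j\bar y\,\mathbf 1^\top.\tag{5}$$

The choice $s=\delta$ puts the two terms on the same scale. It retains the mean, which is the purpose of GraphNorm, without overwhelming the edge information. With $s=1$, training noise of any fixed size moves $\alpha$ out of this window.

## 4 The Horizon Determines the Trained Error

Set $\kappa=0$ in the cases of Proposition 3.1, and $\kappa=\infty$ for GraphNorm$(s)$ with $s=O(\delta)$. For BatchNorm, let $\kappa\ge0$ be an integer such that

$$\Delta^\kappa=o(n/\log^4n)\qquad\text{and}\qquad n=o(\Delta^{\kappa+1}).\tag{6}$$

If $\Delta=n^{c+o(1)}$ with $c\in(0,1)$ and $1/c$ is not an integer, then $\kappa=\lfloor1/c\rfloor$.

**Theorem 4.1 (Horizon Law).** *The following hold for both GIN and GCN aggregation.*

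*(a) For every depth $L$, every width and all diffuse weights,*

$$\mathrm{Err}\ge R_{\min(L,\kappa)}-o_P(1).$$

*This applies in particular after any number $t_n\ge1$ of steps of (3).*

*(b) For every finite $L\le\kappa$ and $\varepsilon>0$ there are $\eta,T,d_0$, independent of $n$ and $p$, with the following property. For each $d\ge d_0$ and $0<\tau\le d^{-2}$, the test error satisfies*

$$\liminf_{n\to\infty}\Pr\big(\mathrm{Err}(w_T)\le R_L+\varepsilon\big)\ge1-\varepsilon .$$

*For BatchNorm, (a) needs only the second condition in (6), and (b) only the first.*

The two parts are proved in Appendices A.6 and A.7. The gap between a finite and an infinite horizon can be almost the whole range of the error.

**Corollary 4.1 (Separation for Node Classification).** *Fix $c,\varepsilon>0$ and suppose $\Delta\ge n^c$. There is a two-community model with $Y=\pm1$ on which:*

- *InstanceNorm, and GraphNorm$(s)$ with $s=O(\delta)$, reach test error at most $\varepsilon$ with probability at least $1-\varepsilon$ for large $n$. The depth, width and number of steps do not depend on $n$.*
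- *BatchNorm and the methods of Proposition 3.1 have test error at least $1-\varepsilon-o_P(1)$, at every fixed depth and width and after any number of steps.*

For comparison, the constant prediction 0 has error 1.

The experiments of Cai et al. concern graph classification on datasets whose graphs vary in density. Such variation makes BatchNorm fail from the first layer. Consider the following task, with $p\le1/4$. Each graph has a uniform label $y\in\{\pm1\}$ and an independent factor $r$, uniform on $[1,2]$. It is drawn from (1) with $rp$ in place of $p$, with $U$ uniform on $\{\pm1\}$, $X=U+\mathcal N(0,1)$ and $\Lambda=y$. Use the GIN matrix $(A+(1+\xi)I)/(np)$, the readout $\hat y=d^{-1/2}a^\top\bar H^{(L)}$ and the squared loss.

**Theorem 4.2 (Separation for Graph Classification).** *Let $\varepsilon>0$. With InstanceNorm and one training graph of each class, (3) achieves $\Pr(\operatorname{sign}\hat y=y)\ge1-\varepsilon$ on a fresh graph for large $n$. The depth, width and number of steps do not depend on $n$. With BatchNorm or a method of Proposition 3.1, this probability tends to $1/2$ for every fixed depth and width, every training set independent of the test batch, and any number $t_n\ge1$ of steps.*

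Appendices A.8 and A.9 prove these two statements.

## 5 Conclusion and Future Work

On the graphs considered here, the normalization determines how many rounds of message passing a trained GNN can use. This confirms the preconditioning hypothesis of Cai et al. for deep nonlinear networks in this model. It also identifies a failure of BatchNorm that larger batches cannot repair, and gives the scale on which the shift should be learned.

The results have limits. The lower bounds do not exclude exact cancellations on sets of weights of vanishing volume. The upper bound is proved in a kernel regime, and its constants are not explicit. The window $n/\log^4n\lesssim\Delta^k\lesssim n$ remains open, as do depths growing with $n$, bounded degrees and strongly irregular graphs.

## A Proofs

### A.1 Basic Estimates

For nonnegative random sequences, write $x\lesssim y$ if $\lim_{K\to\infty}\limsup_n\Pr(x>Ky)=0$. We use four elementary facts.

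**(F1) Gaussian weights suffice.** Let $E$ be an event depending on the weights and the batch. For diffuse weights,
$$\Pr(E)\le\Pr(|w|>K)+C_K\Pr\nolimits_0(E),$$
where under $\Pr_0$ the weights are standard Gaussian and independent of the batch. Statements involving $o_P$, $O_P$ or $\lesssim$ therefore transfer from $\Pr_0$.

**(F2) Gaussian weights do not cancel.** For any seminorm $\mathsf n$, a fixed number of vectors $x,y_1,\dots,y_m$, and standard Gaussians $\zeta_i$ independent of these and of each other,
$$\mathsf n\Big(x+\sum_i\zeta_iy_i\Big)\gtrsim\mathsf n(x)+\sum_i\mathsf n(y_i).$$
Indeed, if $\mathsf n(y_i)>0$, the values of $\zeta_i$ for which the left side is at most $t\,\mathsf n(y_i)$ lie in an interval of length $2t$. The triangle inequality then bounds $\mathsf n(x)$.

**(F3) Exchangeability.** An exchangeable family satisfies $\|H_1\|\lesssim\|H\|_b$, because $\mathbb E[\|H_1\|^2/\|H\|_b^2]\le1$.

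**(F4) Stability of scaling.** In any normed space, for $x'\ne0$,
$$\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x'\|.$$

Let $\tilde A=(A-p\mathbf 1\mathbf 1^\top)/\sqrt{np(1-p)}$, so that $A/(np)=\Pi+\delta\tilde A$. Call a graph *good* if $\|\tilde A\|_{\rm op}\le C$, all degrees are $(1+o(1))np$, $\|X\|\le C$ and $\max_i|X_i|\le\log n$.

Lei and Rinaldo (2015, Theorem 5.2) show that for independent edges with probabilities at most $D/n$, where $D\ge\log n$, one has $\|A-\mathbb EA\|_{\rm op}\le C_K\sqrt D$ with probability at least $1-n^{-K}$. Apply this conditionally on the types, and use Bernstein's inequality and sub-Gaussian tails for the other conditions. With probability tending to one, all graphs in the batch are good. We work on this event.

**Lemma A.1.** *On good graphs, $Q=\Pi+O(\delta)$ and $P=(I-\chi\Pi)\tilde AN+o(1)$ in operator norm, where $\chi=0$ for GIN and $\chi=1/2$ for GCN.*

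*Proof.* For GIN this follows from $1/(np)=o(\delta)$. For GCN, write $(A+I)/(np)=\Pi+\delta A'$ with $A'=\tilde A+o(1)$. Put $x=A'\mathbf 1$ and $e_i=(1+\delta x_i)^{-1/2}$. Since $\|x\|\le C$ and $\delta\max_i|x_i|\to0$, we have $e=\mathbf 1-\delta x/2+o(\delta)$ in $\|\cdot\|$. Now
$$Q=ee^\top/n+\delta\operatorname{diag}(e)A'\operatorname{diag}(e).$$
This gives the first claim. Multiplying by $N/\delta$ gives $-\frac12\Pi\tilde AN+\tilde AN+o(1)$. ∎

### A.2 The Large-Graph Limit

Take i.i.d. standard Gaussians $\zeta_{k,m}$, independent of $(U,X,Y)$. Set $\mathcal H_{-1}=\{0\}$ and $\mathcal F_0=\sigma(X)$. Recursively, let $\mathcal H_k=L^2(\mathcal F_k)$, and let the linear isometry $G$ send an orthonormal basis of $\mathcal H_k\ominus\mathcal H_{k-1}$ to $\zeta_{k,1},\zeta_{k,2},\dots$. Define

$$Sf=Gf+U^\top\Lambda\,\mathbb E[Uf],\qquad \mathcal F_{k+1}=\sigma(X,\ Sf:f\in\mathcal H_k).$$

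These spaces increase. View $G$ as a map from the closure of their union into $L^2$, with adjoint $G^*$. An element $f\in\mathcal H_k$ depends only on $U$, $X$ and the $\zeta_{l,m}$ with $l<k$, so $G^*f\in\mathcal H_{k-1}$. Put

$$\mathcal A=S+G^*,\qquad \mathcal P=(I-\mathbb E)\,\mathcal A\,(I-\chi\mathbb E).$$

**Lemma A.2.** *The bounded operator $\mathcal P$ maps $\mathcal H_k$ injectively into $\mathcal H_{k+1}$, and $\mathcal H_k+\mathcal P\mathcal H_k$ generates $\mathcal F_{k+1}$. Moreover, $\mathbb E(Y-\mathbb E[Y\mid\mathcal F_k])^2=R_k$.*

*Proof.* The map $I-\chi\mathbb E$ is invertible on $\mathcal H_k$. For $f\ne0$, take the least $l$ with $f\in\mathcal H_l$. Then $\mathcal Af$ is a nondegenerate Gaussian combination of the $\zeta_{l,m}$ plus an independent variable, so it is not constant. This proves injectivity. Constants and $G^*f$ lie in $\mathcal H_k$, so $\mathcal H_k+\mathcal P\mathcal H_k=\mathcal H_k+S\mathcal H_k$. This proves the second claim.

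Let $m_k=\mathbb E[U\mid\mathcal F_k]$. If $f\in\mathcal H_k$ is orthogonal to the coordinates of $m_k$, then $Sf=Gf$. All such variables are jointly independent of $(U,X,Y,Gm_k)$. The conditional law of $(U,Y)$ given $\mathcal F_{k+1}$ therefore depends only on $X$ and
$$Sm_k=\mathbb E[m_km_k^\top]\Lambda U+Gm_k.$$
The Gaussian vector $Gm_k$ has covariance $\mathbb E[m_km_k^\top]$, so induction gives (4). ∎

**Lemma A.3.** *Starting from the rows of $X$, apply a fixed finite sequence of entrywise Lipschitz maps and multiplications by $P$. Apply the same operations to the random vector $X$, with $\mathcal P$ in place of $P$. The joint empirical law of the resulting rows and $(U_i,Y_i)$ converges in probability, in Wasserstein-2 distance, to the law of the resulting variables and $(U,Y)$.*

*Proof.* We use the following case of T. Wang et al. (2022, Theorem 2.4).

> Let $\Xi$ be symmetric with zero diagonal and independent centered entries above it. Suppose that $n\mathbb E\Xi_{ij}^2\to1$ uniformly in $i\ne j$, that $n\max\mathbb E|\Xi_{ij}|^q\to0$ for each integer $q\ge3$, and that $\|\Xi\|_{\rm op}\le C$ eventually, almost surely. Take deterministic side information whose empirical law converges, with all moments, to a sub-Gaussian law. For Lipschitz $\psi_t$, iterate
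> $$\mathbf f_1=\mathbf 1,\qquad \mathbf z_t=\Xi\mathbf f_t-\sum_{l<t}\mathbb E[\partial_l\psi_t]\,\mathbf f_l,\qquad \mathbf f_{t+1}=\psi_{t+1}(\mathbf z_1,\dots,\mathbf z_t,\text{side}).$$
> Let $(z_l)$ be centered Gaussian and independent of the limiting side information, with $\mathbb Ez_lz_t=\mathbb Ef_lf_t$, where $f_1=1$ and $f_t=\psi_t(z_1,\dots,z_{t-1},\text{side})$. Expectations refer to these variables. If the covariance matrices are nonsingular, the empirical law of $(\mathbf z_1,\dots,\mathbf z_t,\text{side})$ converges almost surely in Wasserstein-2 distance to that of $(z_1,\dots,z_t,\text{side})$.

Condition on the node triples and use them as side information. The matrix $\Xi=(A-\mathbb E[A\mid U])/\sqrt{np(1-p)}$ satisfies the hypotheses, since its entries are uniformly $o(1)$ and have variance $(1+o(1))/n$ off the diagonal. Also $\tilde A=\Xi+(U_i^\top\Lambda U_j/n)_{ij}+o(1)$ in operator norm.

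We first treat $\tilde A$ and $\mathcal A$ in place of $P$ and $\mathcal P$. We maintain an iteration as above, with $f_1,\dots,f_t$ linearly independent and $z_l=Gf_l$. The inductive claim is that each row constructed so far is within $o(1)$ of $\psi(\mathbf z_1,\dots,\mathbf z_t,\text{side})$ for a Lipschitz $\psi$, and that its counterpart is $f=\psi(z_1,\dots,z_t,\text{side})$. Entrywise maps preserve this claim.

Consider multiplication by $\Xi$. If $f$ is not in the span of the $f_l$, append it as $f_{t+1}$. The product then has counterpart $Gf+\sum_l\mathbb E[\partial_l\psi]f_l$, which equals $Gf+G^*f$ by Gaussian integration by parts. If $f$ is in the span, the row is within $o(1)$ of the same combination of the $\mathbf f_l$. Linearity and the bound on $\|\Xi\|_{\rm op}$ give the same formula. The low-rank part of $\tilde A$ contributes $U^\top\Lambda\mathbb E[Uf]$.

Finally, empirical means converge to expectations, so Lemma A.1 gives the claim for $P$. ∎

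The *limit network* is defined by (2) on random variables, with InstanceNorm standardizing a channel $x$ of $d^{-1/2}WH$ to $\mathcal Px/\|\mathcal Px\|$. Call $\theta$ *regular* if none of these denominators vanishes. For regular $\theta$, Lemma A.3 and (F4) show, layer by layer, that the InstanceNorm network converges to the limit network.

Almost every $\theta$ is regular. Indeed, $H^{(k-1)}\ne0$ for almost every bias $v$. Each channel of $W^{(k)}H^{(k-1)}$ is then nonzero for almost every $W^{(k)}$, and $\mathcal P$ is injective.

### A.3 Proof of Theorem 3.1(i)

By (F1) it suffices to treat a fixed regular $\theta$. We prove the claim by induction on $k$, together with the statement that each batch standard deviation $\sigma$ has $\sigma/\delta$ converging to a positive constant.

Let $\nu$ list the batch means $\mu$ and the ratios $\delta/\sigma$ in the layers before $k$. By induction, $\nu$ lies in a fixed bounded set with probability tending to one. For now, freeze $\nu$ at any deterministic value in this set. The first $k-1$ layers then act on each graph separately. Let $y$ be a row of the input to Norm in layer $k$, and let $\phi_\nu=\bar y$, viewed as a function of one graph.

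Generate the graph from $n$ independent blocks. Block $i$ contains the triple of node $i$ and the uniform variables deciding its edges to earlier nodes. Suppose that two good graphs differ in $m$ blocks, and let $|\cdot|_1$ be the sum of absolute entries. Only edges at these $m$ nodes change, so $|A-A'|_1\le Cmnp$. It follows that $|Q-Q'|_1\le Cm$. For GCN, the changed degrees contribute at most $C\sum_i|d_i-d_i'|/(np)\le Cm$ to this bound.

The absolute row and column sums of $Q$ are bounded. Hence the entries of $H^{(l)}$ are at most $C\delta^{-l}\log n$ in absolute value, and

$$|H^{(l)}-H'^{(l)}|_1\le C\delta^{-1}\Big(|H^{(l-1)}-H'^{(l-1)}|_1+m\,\delta^{-(l-1)}\log n\Big).$$

Since $|H^{(0)}-H'^{(0)}|_1\le Cm\log n$, we obtain

$$|\phi_\nu-\phi_\nu'|\le Cm\,\delta^{-(k-1)}(\log n)/n .$$

Extend $\phi_\nu$ from good graphs to all configurations with the same Lipschitz constant in Hamming distance. By McDiarmid's inequality, the extension is within $\delta^{-(k-1)}n^{-1/2}\log^2n$ of its mean, except with probability $2e^{-c\log^2n}$.

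On good graphs, $\phi_\nu$ is $n^{O(1)}$-Lipschitz in $\nu$. A union bound over the batch and a net of polynomial size makes the estimate uniform in $\nu$. It therefore holds for the actual statistics, and gives

$$\max_g|\bar y_g-\mu|\le C\delta^{-(k-1)}n^{-1/2}\log^2n=o(\delta).$$

Thus $(y_g-\mu)/\delta=y_gN/\delta+o(1)$ uniformly in $g$. By induction and the boundedness of $P$, this is within $o_P(1)$ in $\|\cdot\|_b$ of the InstanceNorm numerator divided by $\delta$. The norm of the latter is bounded, and on each graph it converges in probability to the same positive constant. So $\sigma/\delta$ converges to that constant, and the two messages agree up to $o_P(1)$. As $F^{(k)}$ is Lipschitz, the induction is complete. ∎

### A.4 Proof of Theorem 3.1(ii)

For use in Theorem 4.2, we allow $Q_g=r_g\Pi+O(\delta)$ with $r_g\in[1,2]$. The top eigenvalue of $Q_g$ is $\lambda_g=r_g+O(\delta)$. Its eigenvector $\pi_g$, scaled to have mean 1, satisfies $\|\pi_g-\mathbf 1\|=O(\delta)$. Define

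$$\ell_g(H)=H_g\pi_g/n,\qquad \mathrm{sd}(x)^2=\frac1b\sum_g\Big|x_g-\frac1b\sum_{g'}x_{g'}\Big|^2,\qquad D(H)=\mathrm{sd}(\ell(H)).$$

The seminorm $D$ measures variation between graphs. We use $\pi_g$ because the identity $\ell_g(HQ)=\lambda_g\ell_g(H)$ is exact. Ordinary means would introduce errors of order $\delta$, which can exceed the quantity being tracked.

**Lemma A.4 (Amplification).** *Let $h=D(X)+\mathrm{sd}(\lambda)$. For standard Gaussian weights, every batch standard deviation in layer $k$ satisfies $\sigma\gtrsim\min(1,h\,\delta^{-(k-1)})$.*

*Proof.* Put $E_k=D(H^{(k)})+\mathrm{sd}(\lambda)$. Applying (F2) to $W^{(0)}$ and then to $V$ gives $E_0\gtrsim h$. Standardized rows have batch norm at most 1, so $\|H^{(k)}\|_b\lesssim1$ for all $k$.

Let $H=H^{(k-1)}$, and let $y$ be a row of $d^{-1/2}W^{(k)}HQ$ with batch mean $\mu$ and standard deviation $\sigma$. Write $\ell_g(H)=x_g+v$, where $v$ is the output bias of $F^{(k-1)}$ and $x$ does not depend on $v$. Applying (F2) to $W^{(k)}$ and then to $v$,

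$$D(y)\gtrsim\mathrm{sd}(\lambda x+\lambda v)\gtrsim\mathrm{sd}(\lambda x)+\mathrm{sd}(\lambda).$$

Let $m$ and $\bar\lambda$ be the batch averages of $\lambda_gx_g$ and $\lambda_g$. Then $|m|\lesssim1$ and

$$x_g-\frac m{\bar\lambda}=\frac{\lambda_gx_g-m}{\lambda_g}+m\,\frac{\bar\lambda-\lambda_g}{\lambda_g\bar\lambda}.$$

Hence $D(H)=\mathrm{sd}(x)\lesssim\mathrm{sd}(\lambda x)+\mathrm{sd}(\lambda)$, and so $D(y)\gtrsim E_{k-1}$.

Next, $\|\pi_g\|\le2$ and $y_g-\ell_g(y)=y_gN-\ell_g(yN)$. These give

$$\tfrac12D(y)\le\sigma\le D(y)+3\|yN\|_b,\qquad \|yN\|_b\lesssim\delta.\tag{7}$$

The standardized row $\tilde y=(y-\mu)/\sigma$ therefore satisfies
$$D(\tilde y)=D(y)/\sigma\gtrsim\min(1,E_{k-1}/\delta).$$
Applying (F2) to $V$ and to $\gamma$ yields $D(H^{(k)})\gtrsim D(Z^{(k)})\gtrsim D(\tilde y)$. By induction, $E_k\gtrsim\min(1,h\delta^{-k})$. Finally, $\sigma\gtrsim E_{k-1}$ by (7). ∎

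It remains to show $D(X)\gtrsim n^{-1/2}$. Since $X$ is not a function of $U$, there are a coordinate of $X$ and a constant $c>0$ with the following property. With probability at least $c$ over $U$, the conditional law of this coordinate gives mass at most $1-c$ to every interval of length $c$. With probability tending to one, every graph has at least $cn/2$ nodes of such types with $\pi_{g,i}\ge1/2$.

Condition on all types and edges. The features remain independent. The Kolmogorov–Rogozin inequality states that if $m$ terms of an independent sum each give mass at most $1-c$ to every interval of a given length, then the sum gives mass at most $C/\sqrt{cm}$ to every such interval. Covering a longer interval by intervals of length $c/2$, we get, for $g\ne g'$,

$$\Pr\big(|\ell_g(X)-\ell_{g'}(X)|\le t/\sqrt n\big)\le C(t+n^{-1/2}).$$

By Markov's inequality, at least half of the pairs exceed this distance, except with probability $2C(t+n^{-1/2})$. In that case

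$$D(X)^2=\frac1{2b^2}\sum_{g,g'}|\ell_g(X)-\ell_{g'}(X)|^2\ge\frac{t^2}{8n}.$$

Lemma A.4 now gives

$$\delta/\sigma\lesssim\delta+\sqrt n\,\delta^k .\tag{8}$$

Row $j$ of $M^{(k)}N$ is $\gamma_j\,yN/\sigma$. Combining (7), (8) and (F1) proves the claim. ∎

### A.5 Proof of Proposition 3.1

Take Gaussian weights. We again allow $Q=r\Pi+O(\delta)$, with the edge-free network $H^\circ$ using $r\Pi$. All features have norm $\lesssim1$.

Suppose the claim holds at layer $k-1$, and set $z=rd^{-1/2}W^{(k)}\bar H^{\circ(k-1)}$. The input $y$ to Norm satisfies $\|y-z\mathbf 1^\top\|=o_P(1)$ and $\|yN\|\lesssim\delta$. Applying (F2) to the preceding bias $v$ and then to $W^{(k)}$ gives $|z_j|\gtrsim1$ for every $j$, and $|z_1-z_2|\gtrsim1$.

Without normalization, the two messages clearly agree up to $o_P(1)$. For LayerNorm, apply (F4) to each centered column. For GraphNorm, the numerator in row $j$ is $s\rho_j\bar y_j\mathbf 1^\top+y_jN$. The first term has norm $\gtrsim s$ and the second has norm $o_P(s)$. The standardized row is therefore $\operatorname{sign}(\rho_jz_j)\mathbf 1^\top+o_P(1)$, as in the edge-free network. Since $F^{(k)}$ is Lipschitz, the claim follows by induction. ∎

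### A.6 Proof of Theorem 4.1(a)

Take Gaussian weights. It suffices to prove the bound on the first graph, since the errors of the graphs are exchangeable and nonnegative.

Define a *free network* by replacing each message with

$$\operatorname{diag}(e^{(k)})\,d^{-1/2}W^{(k)}H^{(k-1)}P+f^{(k)}\mathbf 1^\top .$$

Its parameters are $\omega=(w,e,f)$. For fixed $\omega$, Lemma A.3 gives limit features $H_\infty(\omega)$. On bounded sets of parameters, the features are Lipschitz in $\omega$, uniformly over good graphs, and so are their limits. Thus $\|H\|$, $\|HP\|$ and the error converge uniformly on bounded sets, in probability.

If $e^{(k)}=0$ for all $k>\kappa$, the limit prediction lies in $\mathcal H_{\min(L,\kappa)}$. By Lemma A.2 its error is at least $R_{\min(L,\kappa)}$. It therefore suffices to approximate the actual network within $o_P(1)$ by such a free network with tight parameters, which may depend on the data. In the cases of Proposition 3.1, the edge-free network does this with $e=0$.

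For BatchNorm and GraphNorm, the network on the first graph is exactly a free network. Here $e_j=\gamma_j\delta/\sigma_j$, where $\sigma_j$ is the denominator of channel $j$, and $f_j$ is the mean of the message row. The $f_j$ are tight, using (F3) for BatchNorm.

We show that $e^{(k)}$ is tight, assuming this for the earlier layers. Let $H=H^{(k-1)}$. Applying (F2) to $v$ gives $\|H\|\gtrsim1$. Restrict $\omega$ to the earlier layers and consider the compact set
$$\{\omega:|\omega|\le K,\ \|H_\infty(\omega)\|\ge1/K\}.$$
On this set $\|\mathcal PH_\infty(\omega)\|$ is continuous, and positive by Lemma A.2, so it is bounded below. Uniform convergence gives $\|HP\|\gtrsim1$.

Let $y_j$ be row $j$ of the input to Norm on the first graph. The denominator satisfies $\sigma_j\gtrsim\|y_jN\|$, directly for GraphNorm and by (F3) for BatchNorm. By (F2), $\|y_jN\|\gtrsim\delta\|HP\|\gtrsim\delta$. So $e^{(k)}$ is tight.

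This settles the case $\kappa=\infty$. For BatchNorm and $k>\kappa$, (8) gives $e^{(k)}=o_P(1)$. Setting these coefficients to zero changes the prediction by $o_P(1)$. ∎

### A.7 Proof of Theorem 4.1(b)

**Step 1: the initial features span $\mathcal H_L$.** For a random $d$-tuple $h$ in a separable Hilbert space, let $C(h)=d^{-1}\sum_jh_j\otimes h_j$. Write $h\rightsquigarrow C$ if $C(h)\to C$ in trace norm, in probability, as $d\to\infty$, with $C$ deterministic.

**Lemma A.5.** *Suppose $h\rightsquigarrow C$ and $h'\rightsquigarrow C'$. Let $W,u$ be standard Gaussian and independent of $(h,h')$. Put $x=d^{-1/2}Wh$ and $y_j=\Psi(x_j,u_j)$, where $\Psi$ has at most linear growth and is continuous almost everywhere under $\mathcal N(0,C)\otimes\mathcal N(0,1)$. Then $y\rightsquigarrow C_\Psi:=\mathbb E[\Psi\otimes\Psi]$, with the expectation under that law. If $\Psi$ is odd in its first argument, then $h'+y\rightsquigarrow C'+C_\Psi$.*

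*Proof.* Given $(h,h')$, the $x_j$ are i.i.d. with law $\mathcal N(0,C(h))$. The Powers–Størmer inequality states that $\|C(h)^{1/2}-C^{1/2}\|_{\rm HS}^2\le\|C(h)-C\|_{\rm tr}$. So these laws converge to $\mathcal N(0,C)$, with bounded fourth moments, and the conditional mean of $C(y)$ converges to $C_\Psi$ in trace norm.

The conditional variances of $C(y)$ in Hilbert–Schmidt norm, and of its trace, are $O_P(1/d)$. For odd $\Psi$, the cross term $d^{-1}\sum_jh'_j\otimes y_j$ and its trace have conditional mean zero and variance $O_P(1/d)$. For positive operators, Hilbert–Schmidt convergence together with convergence of traces implies trace-norm convergence (Simon, 2005, Chapter 2). ∎

We claim that at the initial weights $\theta_0$, the limit network has $H^{(k)}\rightsquigarrow C_k$, where the range of $C_k$ has closure $\mathcal H_k$.

First consider $Z^{(k)}$. For $k=0$, the limit operator has range $\mathcal S_0$, the span of the coordinates of $X$. For $k\ge1$, apply Lemma A.5 with $\Psi(x)=\mathcal Px/\|\mathcal Px\|$. This map is odd. It is continuous almost everywhere because $\mathcal P$ is injective on $\mathcal H_{k-1}$ and $C_{k-1}\neq0$. The support of a centered Gaussian law is the closed range of its covariance. The limit operator of $Z^{(k)}$ therefore has closed range
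$$\mathcal S_k=\overline{\mathcal H_{k-1}+\mathcal P\mathcal H_{k-1}}.$$
In both cases $\mathcal S_k$ generates $\mathcal F_k$, by Lemma A.2.

Two more applications of Lemma A.5, one for the ReLU and one for $V$, give $C_k$. Its range lies in $\mathcal H_k$. Suppose that $f\in\mathcal H_k$ lies in its kernel. By continuity,

$$\mathbb E[f\,\mathrm{ReLU}(x+u)]=0\qquad\text{for all }x\in\mathcal S_k,\ u\in\mathbb R .$$

Differentiating twice in $u$, in the sense of distributions, shows that the signed measure $\mathbb E[f\,1\{x\in\cdot\}]$ vanishes. Thus $\mathbb E[fe^{ix}]=0$ for every $x$ in the linear space $\mathcal S_k$. Uniqueness of Fourier transforms gives $\mathbb E[f\mid\mathcal F_k]=0$, so $f=0$. This proves the claim.

Two consequences will be used. First, $\theta_0$ is regular with probability tending to one as $d\to\infty$. Second, the expected fraction of channels in layer $k$ with $\|\mathcal Px_j\|\le t$ has limit superior at most $\Pr(\|\mathcal Px\|\le t)$, where $x\sim\mathcal N(0,C_{k-1})$. This bound tends to zero with $t$.

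**Step 2: the features barely move.** Call a quantity *negligible* if it tends to zero in probability when first $n\to\infty$ and then $d\to\infty$. For $s=O(\delta)$ and fixed $K$, we claim that

$$\sup_{|\theta-\theta_0|\le K}\|H^{(k)}(\theta)-H^{(k)}(\theta_0)\|_b\quad\text{is negligible.}\tag{9}$$

With probability tending to one, the initial matrices and biases have operator norm at most $3\sqrt d$. All feature norms in (9) are then bounded independently of $d$ and $n$, so it suffices to treat one graph. The maps $F^{(k)}$ and $H\mapsto d^{-1/2}WH$ have bounded Lipschitz constants. Changing their parameters, or $W^{(0)}$, $\gamma$ or $\beta$, by at most $K$ changes the corresponding output by $O(d^{-1/2})$.

It remains to pass through the standardization. Discard the at most $K^2\sqrt d$ channels with $|\rho_j|>d^{-1/4}$. Also discard the channels whose numerator (5) has norm below $t$ at $\theta_0$. A discarded standardized row changes by at most 2. On the other channels, the mean squared change in (5) is negligible by induction, and (F4) multiplies it by at most $4/t^2$. Letting $t\to0$ and using Step 1 proves (9).

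There are $O(d^2)$ parameters and $\tau\le d^{-2}$. For fixed $T$, clipping therefore gives $|\theta_t-\theta_0|\le T+1$ for all $t\le T$, with probability tending to one as $d\to\infty$. So the features at each $\theta_t$ differ negligibly from the InstanceNorm features at $\theta_0$, on both the training batch and the test batch.

The same holds for BatchNorm when $L\le\kappa$. For $t\ge1$ the weights are diffuse, so Theorem 3.1(i) replaces BatchNorm by InstanceNorm. For $t=0$, Appendix A.3 applies because $\theta_0$ is independent of the data and regular with high probability.

**Step 3: the readout converges.** Let $J(a)$ be the training error with the InstanceNorm features at $\theta_0$. Take
$$\eta=\frac1{4(1+\operatorname{tr}C_L)}.$$
The quantity $\|H^{(L)}\|_b^2-\operatorname{tr}C_L$ is negligible. With high probability, the convex quadratic $J$ is therefore $1/\eta$-smooth. Since $J(0)\le1$, plain gradient descent $\tilde a_t$ on $J$, started at zero, takes steps of length at most $1/2$. Clipping does not affect these steps. The standard bound for smooth convex functions gives, for every $a^*$,

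$$J(\tilde a_T)\le J(a^*)+\frac{|a^*|^2}{2\eta T}.$$

By Step 1, choose $f\in\mathcal H_L$ with $\|C_Lf-\mathbb E[Y\mid\mathcal F_L]\|^2\le\varepsilon/3$. Set $a_j^*=d^{-1/2}\mathbb E[fH^{(L)}_j]$, using the limit network. Its limit prediction is $C(H^{(L)})f$. Up to negligible terms,

$$J(a^*)\le R_L+\varepsilon/3,\qquad |a^*|^2=\langle f,C_Lf\rangle .$$

Choose an integer $T\ge3(1+\langle f,C_Lf\rangle)/(2\eta\varepsilon)$. Then $J(\tilde a_T)\le R_L+2\varepsilon/3$, up to a negligible term.

The gradient in $a$ depends on $\theta$ only through the features, and clipping is 1-Lipschitz. By Step 2 and induction on $t\le T$, the difference $|a_t-\tilde a_t|$ is negligible.

Finally, the training and test errors at $\theta_0$ are quadratics in $a$. By Lemma A.3, their coefficients have the same limits as $n\to\infty$. They thus agree up to a negligible term on the ball $|a|\le T$. Applying Step 2 to the test batch gives $\mathrm{Err}(w_T)\le R_L+2\varepsilon/3$ plus a negligible term. None of the limit objects or constants depends on $p$, so a sufficiently large $d_0$ completes the proof. ∎

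### A.8 Proof of Corollary 4.1

Let $U=Y$ be uniform on $\{\pm1\}$, let $X=mU+\mathcal N(0,1)$ with $m>0$, and take $\Lambda=2/\sqrt\varepsilon$. Recursion (4) becomes

$$R_k=1-\Gamma_k,\qquad\Gamma_k=\psi(m^2+\Lambda^2\Gamma_{k-1}),$$

where $1-\psi(x)$ is the least mean squared error for estimating $U$ from $\sqrt x\,U+\mathcal N(0,1)$. The function $\psi$ is continuous and increasing, with $\psi(0)=0$. Comparison with the best linear estimator gives $\psi(x)\ge x/(1+x)$.

Choose $m$ so small that $\Gamma_{\lfloor1/c\rfloor}\le\varepsilon$. Theorem 4.1(a), with $\kappa=\lfloor1/c\rfloor$ for BatchNorm, gives the lower bound.

The sequence $\Gamma_k$ increases to a positive limit $\Gamma$ satisfying $\Gamma\ge\Lambda^2\Gamma/(1+\Lambda^2\Gamma)$. Hence $1-\Gamma\le\Lambda^{-2}=\varepsilon/4$. Choose $L$ with $R_L\le\varepsilon/2$ and apply Theorem 4.1(b) with $\varepsilon/2$. ∎

### A.9 Proof of Theorem 4.2

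**Lower bound.** The factors $r_g$ are independent with bounded density, so the pair-counting argument of Appendix A.4 gives $\mathrm{sd}(r)\gtrsim1$. Hence $\mathrm{sd}(\lambda)\gtrsim1$, and Lemma A.4 shows that every BatchNorm denominator is $\gtrsim1$. By (F4) and induction over the layers, the network is within $o_P(1)$ in $\|\cdot\|_b$ of the edge-free network that uses $r_g\Pi$. By (F3) the same holds on the first graph. Appendix A.5 gives this conclusion for the other methods.

Applying (F2) to $v$ and $a$ shows that the edge-free prediction has absolute value $\gtrsim1$. Its sign therefore agrees with that of $\hat y$ with probability tending to one. By (F1), these statements hold for the trained weights. The edge-free prediction depends only on the weights, the features and the factors $r_g$, which are jointly independent of the test label. So the accuracy tends to $1/2$.

**Upper bound.** Take $L=1$. InstanceNorm is scale invariant, so its limit network does not depend on $r$. We realize the limits for the two classes on one probability space, with

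$$\mathcal P^\pm f=Gf\pm U\,\mathbb E[Uf]\qquad(f\in\mathcal H_0).$$

Note that $\|\mathcal P^+f\|=\|\mathcal P^-f\|$. Apply Lemma A.5 in $L^2\oplus L^2$ to the pairs of limit features. The closed range $\mathcal S$ of the limit operator of $Z^{(1)}$ contains $(X,X)$ and $(\mathcal P^+X,\mathcal P^-X)$. It therefore contains

$$(x^+,x^-)=(X+GX+U,\ X+GX-U),$$

whose components have variances 7 and 3.

The $2\times2$ Gram matrix of the readout features $d^{-1/2}\mathbb E[H^{(1),\pm}]$ converges as $d\to\infty$. Suppose $(c_+,c_-)$ lies in the kernel of its limit. As in Step 1 of Appendix A.7,

$$c_+\mathbb E\,\mathrm{ReLU}(x^++u)+c_-\mathbb E\,\mathrm{ReLU}(x^-+u)=0\qquad\text{for all }u\in\mathbb R .$$

Differentiating twice gives $c_+\mathrm{Law}(x^+)+c_-\mathrm{Law}(x^-)=0$. The two laws differ, so $c_+=c_-=0$.

The limiting Gram matrix is thus nonsingular. With high probability, some readout $a^*$, of norm bounded independently of $d$, fits both labels exactly in the limit network. Steps 2 and 3 of Appendix A.7 then show that, after a constant number of steps and up to negligible terms, both training predictions are within $1/2$ of their labels. A fresh graph has the same limiting readout features as the training graph of its class. For sufficiently large fixed $d$ and all large $n$, it is classified correctly with probability at least $1-\varepsilon$. ∎
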